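\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

\title{Pauli Measurements Are Optimal When\\ Each Measurement Reads One Qubit per Copy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measurement scheme has \emph{width} $k$ if each of its measurements reads at most $k$ qubits from any one copy. The measurements may be adaptive and may entangle any number of copies. We determine the copy complexity of $N$-qubit tomography at every width: it is $\Theta(10^N/\eps^2)$ for $k=1$ and $\Theta(8^N/(2^k\eps^2))$ for $2\le k\le N$. The previous lower bound, $\Omega(10^N/(\sqrt N\eps^2))$, applied to schemes that measure each qubit on its own. We also find the full tradeoff between $10^N$ and $8^N$, up to constant factors, in terms of the number of qubit pairs read jointly from each copy.
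\end{abstract}

\section{Introduction}

In quantum state tomography one measures $n$ copies of an unknown state $\rho$ of $N$ qubits and must return $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\eps$. The cost depends on which qubits can be measured together. With no restriction it is $\Theta(4^N/\eps^2)$ copies \cite{HHJ,OW}. If the copies are measured one at a time it is $\Theta(8^N/\eps^2)$ \cite{KRT,HHJ,CHL}. If every qubit is measured on its own, Pauli measurements achieve $O(10^N/\eps^2)$ \cite{Yu,ADLYa}. Acharya, Dharmavarapu, Liu, and Yu \cite{ADLYb} proved that all adaptive schemes of this last kind need $\Omega(10^N/(\sqrt N\eps^2))$ copies.

Their model makes two restrictions at once. A measurement cannot join two qubits of the same copy, and it cannot join qubits of different copies. For other learning tasks the second restriction is very costly. Bell sampling measures each qubit of one copy together with the corresponding qubit of a second copy. It estimates the purity of $\rho$, or the magnitudes of all its Pauli expectations, with exponentially fewer copies than any single-copy scheme \cite{HKP,CCHL}. This leads to our first question.
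\begin{center}
Does $\mathbf{10^N}$ survive if a measurement may take one qubit from each of arbitrarily many copies?
\end{center}
The argument of \cite{ADLYb} adds up the information gained from one copy after another, so it does not address this. One can also relax the first restriction gradually.
\begin{center}
What is the copy complexity if a measurement may take \textbf{$k$ qubits} from each copy?
\end{center}

\subsection{Our results}

A \emph{scheme} repeatedly selects a set of unmeasured qubits among the $nN$ qubits of $\rho^{\otimes n}$, applies an arbitrary joint POVM to them, and discards them. Both choices may depend on all earlier outcomes. The selected sets cut each copy into \emph{pieces}. The scheme has \emph{width} $k$ if every piece has at most $k$ qubits. There is no limit on the number of copies in one measurement, and different copies may contribute different qubit positions to it.

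Throughout, the required success probability is $2/3$, and all implied constants are universal.

\begin{theorem}\label{thm:width}
Let $1\le k\le N$ and $0<\eps\le1/400$. The copy complexity of $N$-qubit tomography with adaptive schemes of width $k$ is
\[
\Theta\!\left(\frac{10^N}{\eps^2}\right)\quad\text{if }k=1,
\qquad\qquad
\Theta\!\left(\frac{8^N}{2^k\eps^2}\right)\quad\text{if }2\le k\le N.
\]
\end{theorem}

The case $k=1$ contains the main theorem of \cite{ADLYb} and removes its factor $\sqrt N$. More importantly, it covers a much larger class of measurements. Examples are Bell sampling and a collective measurement of the $j$th qubit of all $n$ copies. The bound holds already at constant accuracy.

\begin{corollary}
Pauli measurements are optimal, up to a constant factor, among all schemes that read one qubit per copy in each measurement, however many copies those measurements entangle.
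\end{corollary}

Going from width one to width two saves a factor of order $(5/4)^N$. After that, the saving grows only as $2^k$. Our second result describes the first jump in full. For integers $0\le t\le N/2$ put
\begin{equation}\label{eq:K}
A_{N,t}(x)=(1+x)^{N-2t}(1+3x^2)^t,
\qquad
K(N,t)=\max_{1\le y\le3}\frac{(1+3y)^{2N}}{A_{N,t}(y^2)}.
\end{equation}

\begin{theorem}\label{thm:pairs}
Let $0\le t\le N/2$ and $0<\eps\le1/400$. Consider adaptive schemes of width two in which each copy always has at most $t$ pieces of size two. Their copy complexity is $\Theta(K(N,t)/\eps^2)$. It is attained by a nonadaptive single-copy scheme.
\end{theorem}

Taking $y=1$ and $y=3$, and using $(1+3y)^2\le10(1+y^2)$ and $(1+3y)^4\le64(1+3y^4)$, gives
\begin{equation}\label{eq:Kbounds}
\max\bigl\{8^N,\;10^N(25/61)^t\bigr\}\le K(N,t)\le10^{N-2t}\,8^{2t}.
\end{equation}
In particular, lowering the base $10$ requires $\Omega(N)$ jointly read pairs in some copy.

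In both theorems each qubit takes part in one measurement, as in \cite{ADLYb}. We make no claim about protocols that measure a qubit weakly and return to it later.

\subsection{Our techniques}

\paragraph{Charge each copy when it is completed.} We write the unknown state as an even mixture of a fixed background state and a small perturbation of the maximally mixed state. For a Pauli observable $P$, we count the contribution of a perturbed copy at the step that measures its last qubit in the support of $P$. Just before that step, the contribution is orthogonal to those of all other copies. Fisher information therefore adds over copies, even when one measurement involves all of them.

\paragraph{Positive partial transposes.} The background copies are entangled, and a scheme could try to use them to imitate a wider measurement. We choose hard instances all of whose partial transposes are positive. We then show that such a background does not improve the relevant bound on Pauli weights.

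\paragraph{Random pairs, then one wide piece.} The algorithms pair up the qubits of a copy at random and measure the pairs in Bell-type bases. For width $k$, the last $k$ qubits are kept and measured collectively across copies.

\subsection{Related works}

The closest work is \cite{ADLYb}, which builds on \cite{ADLYa}. We take two ideas from it: hard instances should favor Pauli observables of high weight, and their validity follows from the matrix concentration inequalities of \cite{BBvH}. Our algorithms use the variance calculation of \cite{Yu,ADLYa}.

Another line of work limits the number of copies in a measurement and lets it read all their qubits. That tradeoff was introduced in \cite{CLL} and settled in \cite{PSW,KLMR}, with the low-rank case treated in \cite{NZ}. These lower bounds fall to $4^N/\eps^2$ once the number of copies per measurement is unrestricted. The papers \cite{KLMR,NZ} work with Fisher information, in the tradition of Gill and Massar \cite{GM}. Truncated Gaussian priors appear in \cite{CHL}, and our Lemma~\ref{lem:need} is a variant of the van Trees argument \cite{GL}.

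Ippoliti \cite{Ipp} showed that Bell measurements within a copy reduce the cost of estimating the Pauli observables compatible with the pairing. Our random pairs apply that idea to full tomography. Cho and Kim \cite{CK} study sample-optimal single-copy tomography with shallow circuits. Measurements that are local in the qubits and collective in the copies are studied for state discrimination in \cite{LWZ}. Recent work on Pauli measurements treats pure states \cite{GGH} and mixedness testing \cite{ADLYc}.

Using positive partial transposes to limit what entanglement can do goes back to \cite{HHH}. Lemma~\ref{lem:ppt} uses the reduction map \cite{HH} and is in the spirit of the shadow inequalities of Rains \cite{Rains}.

\paragraph{Organization.} Section~\ref{sec:alg} proves the upper bounds. Section~\ref{sec:why} explains the obstacles to a lower bound. Section~\ref{sec:prelim} contains the formal model and some tools, and Section~\ref{sec:hard} the hard instances. The lower bounds are proved in Section~\ref{sec:lower}.

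\section{Why eight, and why $2^k$?}\label{sec:alg}

Let $d=2^N$. The letters $P,Q,R$ denote tensor products of $\I,X,Y,Z$, and the weight $|P|$ is the number of non-identity factors. If $E_P$ is an unbiased estimate of $\Tr[\rho P]$ and $\hat\rho=d^{-1}\sum_PE_PP$, then
\begin{equation}\label{eq:risk}
\E\|\hat\rho-\rho\|_1^2\le d\,\E\|\hat\rho-\rho\|_{\HS}^2=\sum_P\Var E_P.
\end{equation}
By Markov's inequality it suffices to make this at most $\eps^2/3$. If the output must be a state, passing to the nearest state at most doubles the error.

\subsection{Random pairs: from ten to eight}\label{sec:pairs}

Suppose $2t<N$. Draw a \emph{setting} by making the following uniform choices. Choose $t$ disjoint pairs of qubits. On each unpaired qubit, measure one of $X,Y,Z$. On each pair, choose a permutation $\sigma$ of $\{X,Y,Z\}$ and measure the commuting observables $X\otimes\sigma(X)$, $Y\otimes\sigma(Y)$, $Z\otimes\sigma(Z)$. A setting is thus an orthonormal basis of the $N$ qubits.

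Call $P$ \emph{visible} if its restriction to each pair and to each unpaired qubit is the identity or a measured observable. The outcome then determines an eigenvalue of $P$. The numbers of visible observables and of all observables of weight $w$ are
\[
a_w=[x^w]A_{N,t}(x)\ge1,\qquad b_w=\binom Nw3^w.
\]
The law of the setting is invariant under permuting the qubits and under permuting $X,Y,Z$ on any qubit. Hence $P$ is visible with probability $q_P=a_{|P|}/b_{|P|}$.

When nearly all qubits are paired, $a_w$ is roughly $\sqrt{b_w}$, so $\sum_P1/q_P$ is roughly $(4^N)^{3/2}=8^N$. The next lemma makes this precise for every $t$.

\begin{lemma}\label{lem:sum}
If $2t<N$, then $\sum_P1/q_P=\sum_{w=0}^Nb_w^2/a_w=O(K(N,t))$.
\end{lemma}

\begin{proof}
We may assume $N\ge3$. Write $A=A_{N,t}$, $r=N-2t\ge1$ and $\beta=2t/N$. The term $w=0$ equals $1$. The term $w=N$ equals $9^N/3^t$, which is at most nine times the term $w=N-1$, namely $N^29^{N-1}/(r3^t)$. So it suffices to sum over $0<w<N$.

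For $x>0$ let $p_1=x/(1+x)$ and $p_2=3x^2/(1+3x^2)$. Let $W_x=2U+V$, with independent $U\sim\Bin(t,p_2)$ and $V\sim\Bin(r,p_1)$. Then $\Pr[W_x=w]=a_wx^w/A(x)$, and
\[
\E W_x=N\alpha,\qquad \alpha=(1-\beta)p_1+\beta p_2.
\]
The map $x\mapsto\alpha$ is an increasing bijection onto $(0,1)$, so we regard $x$ as a function of $\alpha$. Also put $y=\alpha/(3(1-\alpha))$ and
\[
\psi(\alpha)=\frac1N\ln\frac{(1+3y)^{2N}}{A(x)}+\alpha\ln\frac{x}{y^2}.
\]
For $\alpha=w/N$ we then have the identity
\begin{equation}\label{eq:tilt}
\frac{b_w^2}{a_w}=e^{N\psi(\alpha)}\,\frac{\Pr[\Bin(N,\alpha)=w]^2}{\Pr[W_x=w]}.
\end{equation}

\emph{The exponential factor.} The partial derivatives in $x$ and $y$ of the expression for $\psi$ vanish at the chosen values. Therefore
\[
\psi'=\ln\frac x{y^2},\qquad
\psi''=\frac1v-\frac2{\alpha(1-\alpha)},\qquad
v=\frac{d\alpha}{d\ln x}=(1-\beta)p_1(1-p_1)+2\beta p_2(1-p_2).
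\]
If $x\ge1/3$, then $p_1\le p_2\le\frac32p_1$; the second inequality is equivalent to $(x-1)^2\ge0$. Hence $v\ge p_1(1-\alpha)\ge\frac23\alpha(1-\alpha)$. If $x\le1/3$, then $p_1,p_2\le1/4$ and $v\ge\frac34\alpha$. In both cases $\psi''\le-1/(2\alpha(1-\alpha))\le-2$.

At $x=1$ we have $\alpha\le3/4$, so $y\le1$ and $\psi'\ge0$. At $x=9$ we have $\alpha\ge9/10$, so $y\ge3$ and $\psi'\le0$. Thus $\psi$ is maximized at a point $\alpha_*$ where $x=y^2\in[1,9]$. It follows that $\alpha_*\in[3/4,9/10]$ and
\begin{equation}\label{eq:gauss}
e^{N\psi(\alpha)}\le K(N,t)\,e^{-N(\alpha-\alpha_*)^2}.
\end{equation}

\emph{The ratio of probabilities.} We have $w=2tp_2+rp_1$. Round $tp_2$ to an integer $u_0\in[0,t]$ and set $v_0=w-2u_0$. The values of $v_0$ given by rounding up and down lie on either side of $rp_1$ and differ by at most $2$. Since $r\ge1$, one of them lies in $[0,r]$, and we choose that one.

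For $0<w<N$ we have $1/N\le x\le N$. So consecutive probabilities of $U$, and of $V$, differ by factors $N^{O(1)}$. The points $u_0,v_0$ are within distance $3$ of the respective modes, and a mode has probability at least $1/(N+1)$. Hence $\Pr[W_x=w]\ge N^{-O(1)}$. By \eqref{eq:tilt} and \eqref{eq:gauss}, the terms with $\alpha\notin[1/2,19/20]$ sum to at most $K(N,t)N^{O(1)}e^{-N/400}=O(K(N,t))$.

If $\alpha\in[1/2,19/20]$, then $x\in[1/2,19]$, so $p_1,p_2$ are bounded away from $0$ and $1$. For a small universal $c>0$, the points $(u_0+j,v_0-2j)$ with $0\le j\le c\sqrt{\min(t,r)+1}$ lie in $[0,t]\times[0,r]$. By Stirling's formula, each has probability $\Omega(((t+1)(r+1))^{-1/2})$ under $(U,V)$. Thus $\Pr[W_x=w]=\Omega(N^{-1/2})$, while $\Pr[\Bin(N,\alpha)=w]=O(N^{-1/2})$. These terms sum to
\[
O\Bigl(K(N,t)\,N^{-1/2}\sum_we^{-(w-N\alpha_*)^2/N}\Bigr)=O(K(N,t)).\qedhere
\]
\end{proof}

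\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pairs}]
Suppose $2t<N$. The vector $(q_P)_{P\ne\I}$ has $4^N-1$ coordinates. By Carath\'eodory's theorem, some distribution $\mu$ on at most $4^N$ settings has the same visibility probabilities. Measure $\lceil n_0\mu_s\rceil$ copies in setting $s$. This uses at most $n_0+4^N$ copies. Each $P$ is observed at least $n_0q_P$ times, so its empirical mean has variance at most $1/(n_0q_P)$. By \eqref{eq:risk} and Lemma~\ref{lem:sum}, $n_0=O(K(N,t)/\eps^2)$ suffices. If $2t=N$, use $t-1$ pairs and \eqref{eq:Kbounds}.
\end{proof}

\subsection{One wide piece: the factor $2^k$}

We use the unbiased estimator of Pelecanos, Spilecki, and Wright.

\begin{theorem}[\cite{PSW}]\label{thm:psw}
For all $D,m\ge1$ there is a joint measurement of $m$ copies of a $D$-dimensional state $\sigma$ whose output is a Hermitian matrix $\hat\sigma$ with
\[
\E\hat\sigma=\sigma,\qquad \E\|\hat\sigma-\sigma\|_{\HS}^2\le\frac{2D}{m}+\frac{D^3}{m^2}.
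\]
\end{theorem}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:width}]
The case $k=1$ is the known Pauli bound, which is also the case $t=0$ above. Let $k\ge2$ and $M=N-k$. Apply Section~\ref{sec:pairs} and \eqref{eq:Kbounds} to the first $M$ qubits, with $\lfloor(M-1)/2\rfloor$ pairs. This gives a distribution $\mu$ on at most $4^M$ settings with $\sum_Q1/q_Q=O(8^M)$. For $M=0$, use a single empty setting.

Give setting $s$ a total of $n_s=\lceil n_0\mu_s\rceil+2^M4^k$ copies, and measure their first $M$ qubits. Suppose outcome $b$ occurs $m_b$ times. The remaining $k$ qubits of those copies form $m_b$ copies of one conditional state $\sigma_b$. For each $b$ that occurs, apply Theorem~\ref{thm:psw} to them. The scheme has width $k$.

Let $Q$ be visible in $s$, with eigenvalue $Q(b)$ on outcome $b$, and let $R$ act on the last $k$ qubits. Put
\[
E^s_{Q,R}=\frac1{n_s}\sum_{b:\,m_b>0}m_b\,Q(b)\Tr[\hat\sigma_bR].
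\]
Given the first-stage outcomes, the mean of $E^s_{Q,R}$ is an average of $n_s$ i.i.d.\ variables in $[-1,1]$ with expectation $\Tr[\rho(Q\otimes R)]$. The $\hat\sigma_b$ are conditionally independent. So $E^s_{Q,R}$ is unbiased, and the law of total variance gives
\[
\sum_R\Var E^s_{Q,R}\le\frac{4^k}{n_s}+\frac{4^k}{n_s^2}\,\E\sum_{b:\,m_b>0}(2m_b+4^k)\le\frac{4^{k+1}}{n_s}.
\]
Now average over the settings in which $Q$ is visible, with weights proportional to $n_s$. The variances of the resulting estimates, summed over $R$, are at most $4^{k+1}/(n_0q_Q)$. By \eqref{eq:risk}, $n_0=O(8^M4^k/\eps^2)$ suffices. The scheme uses at most $n_0+4^M+8^M4^k$ copies, and $8^M4^k=8^N/2^k$.
\end{proof}

\section{Why are many copies hard to handle?}\label{sec:why}

This section is informal and is not used in the proofs.

\subsection{No chain rule over copies}

For single-copy schemes, the unmeasured copies remain in the state $\rho$ whatever has been observed, and information can be added up copy by copy. Here one measurement may leave all $n$ copies correlated. The derivative of an outcome probability is a sum of $n$ terms, one per copy, so its square has $n^2$ terms. Since $n$ is exponential in $N$, even exponentially small cross terms could matter. We keep the unmeasured qubits in the analysis and add each term at a step where its cross terms vanish exactly.

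\subsection{The state can help to measure itself}

Suppose that qubits $1$ and $2$ of one copy form a Bell pair. Measure each of them in the Bell basis with the corresponding qubit of a second copy. This has width one, yet it performs a Bell measurement on two qubits of the second copy. Section~\ref{sec:pairs} shows that such measurements beat $10^N$. A proof must therefore control the entanglement of the hard instances. We show that positivity of all partial transposes is enough, and that it holds for our instances even at constant $\eps$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup}

Label the qubits by $(i,j)\in[n]\times[N]$, where $i$ is the copy. A deterministic scheme is a finite rooted tree. Each internal node $u$ has a \emph{block} $B_u\subseteq[n]\times[N]$ and a POVM $\{M_v\}$ on $B_u$, indexed by the children $v$ of $u$, with all $M_v\ne0$. Along each path from the root to a leaf, the blocks partition $[n]\times[N]$. Unused qubits can be given trivial single-qubit measurements, so this is no restriction. The pieces of copy $i$ on a path are the nonempty sets $B_u\cap(\{i\}\times[N])$. Each leaf $z$ carries a Hermitian estimate $\hat\rho(z)$.

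A general scheme is a random choice of such a tree. This covers infinite outcome sets, since every POVM in finite dimension is a mixture of POVMs with finitely many outcomes \cite{CDS}. The scheme is \emph{$\eps$-accurate} if $\Pr[\|\hat\rho-\rho\|_1\le\eps]\ge2/3$ for every $\rho$.

\subsection{Pauli coordinates and Fisher information}

For a real vector $\theta=(\theta_P)_{P\ne\I}$, let $\rho_\theta=(\I+\sum_P\theta_PP)/d$. Write $H^{\T_S}$ for the partial transpose of $H$ on a set $S$ of qubits, and define
\[
\mathcal K=\bigl\{\theta:\ \rho_{2\theta}^{\T_S}\succ0\text{ for every }S\subseteq[N]\bigr\}.
\]
For $\theta\in\mathcal K$, a deterministic scheme reaches each leaf $z$ with a probability $p_\theta(z)>0$ on input $\rho_\theta^{\otimes n}$. Its Fisher information about $\theta_P$ is
\[
F_P(\theta)=\sum_z\frac{(\partial p_\theta(z)/\partial\theta_P)^2}{p_\theta(z)}.
\]

\subsection{Completely positive maps}

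If $\mathcal E$ is completely positive (CP) on $m$ qubits, then $\sum_QQ^{\T}\otimes\mathcal E(Q)$ is a positive multiple of its Choi matrix and so is positive semidefinite. Taking the trace of the product of two such matrices gives
\begin{equation}\label{eq:choi}
\sum_Q\Tr[\mathcal E(Q)\mathcal E'(Q)]\ge0\qquad\text{for CP maps }\mathcal E,\mathcal E'.
\end{equation}
The map $H\mapsto\Tr[H]\I-H^{\T}$ is CP, with Kraus operators $|a\rangle\langle b|-|b\rangle\langle a|$ for $a<b$. Hence the \emph{reduction map} $H\mapsto\Tr[H]\I-H$ is a CP map followed by transposition.

\subsection{A quantum chi-square norm}

For $\Gamma\succ0$ and Hermitian $H,H'$, let $\langle H,H'\rangle_\Gamma=\Tr[\Gamma^{-1/2}H\Gamma^{-1/2}H']$, with norm $\|\cdot\|_\Gamma$. The following is a special case of a theorem of Petz \cite{Petz}.

\begin{lemma}\label{lem:dpi}
If $\mathcal N$ is a quantum channel and $\Gamma,\mathcal N(\Gamma)\succ0$, then $\|\mathcal N(H)\|_{\mathcal N(\Gamma)}\le\|H\|_\Gamma$.
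\end{lemma}

\begin{proof}
The map $\mathcal R(H)=\Gamma^{1/2}\mathcal N^*\bigl(\mathcal N(\Gamma)^{-1/2}\mathcal N(H)\mathcal N(\Gamma)^{-1/2}\bigr)\Gamma^{1/2}$ is CP and trace preserving. It does not increase the trace norm, so its eigenvalues have modulus at most $1$. Also $\langle H',\mathcal R(H)\rangle_\Gamma=\langle\mathcal N(H'),\mathcal N(H)\rangle_{\mathcal N(\Gamma)}$. Thus $\mathcal R$ is self-adjoint for $\langle\cdot,\cdot\rangle_\Gamma$, and the claim follows.
\end{proof}

\section{Hard cases with positive partial transposes}\label{sec:hard}

\begin{definition}\label{def:hard}
Fix $y\in[1,3]$ and let $\pi_P=y^{|P|}/(1+3y)^N$. For a standard Gaussian vector $g=(g_P)_{P\ne\I}$, set
\[
\Delta_g=\sum_{P\ne\I}\sqrt{\pi_P}\,g_PP,\qquad
\theta(g)_P=24\eps\sqrt{\pi_P}\,g_P,\qquad
\nu(g)=\max_{S\subseteq[N]}\|\Delta_g^{\T_S}\|_{\op}.
\]
Let $\mathcal G$ be the set of $g$ with $\nu(g)\le3$ and $\Tr[\Delta_g^2]\ge d/2$.
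\end{definition}

We have $\pi_P\le0.3^N$ and $1-4^{-N}\le\sum_{P\ne\I}\pi_P\le1$. The function $\nu$ is a norm, and
\begin{equation}\label{eq:lip}
\nu(g)\le\|\Delta_g\|_{\HS}\le0.6^{N/2}\|g\|_2.
\end{equation}
Since $\rho_{2\theta(g)}=(\I+48\eps\Delta_g)/d$, we have $\theta(g)\in\mathcal K$ whenever $\nu(g)\le4$ and $\eps\le1/400$.

\begin{lemma}\label{lem:good}
There is a universal $N_0$ such that $\Pr[g\in\mathcal G]\ge3/4$ for all $N\ge N_0$ and $y\in[1,3]$.
\end{lemma}

\begin{proof}
We use \cite[Theorem 1.2 and (1.10)]{BBvH}. For Hermitian $d\times d$ matrices $H_i$ and independent standard Gaussians $g_i$, it states that
\[
\E\Bigl\|\sum_ig_iH_i\Bigr\|_{\op}\le2\sigma+C\sqrt{v\sigma}\,(\log d)^{3/4},
\]
where $\sigma^2=\|\sum_iH_i^2\|_{\op}$, $v^2=\sup_{\|B\|_{\HS}\le1}\sum_i|\Tr[H_iB]|^2$, and $C$ is universal.

For $\Delta_g$ we have $\sigma\le1$ and $v^2\le0.6^N$. So $\E\|\Delta_g\|_{\op}\le5/2$ for large $N$. A partial transpose only changes the signs of some $g_P$, so each $\Delta_g^{\T_S}$ has the law of $\Delta_g$. Gaussian concentration, \eqref{eq:lip}, and a union bound give
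\[
\Pr[\nu(g)>3]\le2^N\exp(-0.6^{-N}/8).
\]
Finally, $\Tr[\Delta_g^2]/d=\sum_P\pi_Pg_P^2$ has mean at least $3/4$ and variance at most $2\cdot0.3^N$. Chebyshev's inequality completes the proof.
\end{proof}

\section{It is still ten!}\label{sec:lower}

The lower bounds come from two estimates on one weighted sum of Fisher informations. For $x\ge1$, give a piece of $m$ qubits the \emph{capacity}
\[
c_m=1+(2^m-1)x^m.
\]

\begin{theorem}\label{thm:fisher}
Fix $x\ge1$ and a deterministic scheme of width $k$. Suppose that, on every path and for every copy, the product of the capacities of the pieces is at most $L$. Then
\[
\sum_{P\ne\I}x^{|P|}F_P(\theta)\le2(2^k+1)\,nL\qquad\text{for all }\theta\in\mathcal K.
\]
\end{theorem}

\begin{lemma}\label{lem:need}
There is a universal $N_1$ such that the following holds for $N\ge N_1$, $\eps\le1/400$ and $y\in[1,3]$. Among the trees of any $\eps$-accurate scheme, there is one with
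\[
\sup_{\theta\in\mathcal K}\sum_{P\ne\I}y^{2|P|}F_P(\theta)\ge\frac{(1+3y)^{2N}}{(864\,\eps)^2}.
\]
\end{lemma}

\subsection{Accuracy forces Fisher information}

\begin{proof}[Proof of Lemma~\ref{lem:need}]
Draw $g$, and run the scheme on $\rho_{\theta(g)}$ if $\nu(g)\le4$. By Lemma~\ref{lem:good}, with probability at least $1/2$ we have $g\in\mathcal G$ and the estimate is within $\eps$. Fix a tree for which this remains true.

\emph{A statistic correlated with the perturbation.} For each leaf $z$, choose $g'\in\mathcal G$ with $\|\hat\rho(z)-\rho_{\theta(g')}\|_1\le\eps$ and set $H_z=\Delta_{g'}$. If there is no such $g'$, set $H_z=0$. Write $H_z=\sum_Ph_P(z)P$. Since $\|H_z\|_{\op}\le3$, we have $\sum_Ph_P(z)^2\le9$. Define
\[
\xi(g,z)=\frac1d\Tr[\Delta_gH_z]=\sum_P\sqrt{\pi_P}\,g_Ph_P(z).
\]
On the event above, $\|\Delta_g-H_z\|_1\le2\eps d/(24\eps)=d/12$. Therefore $\xi\ge\frac12-\frac3{12}=\frac14$.

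Let $\chi(g)=\min\{1,\max\{0,4-\nu(g)\}\}$. This function equals $1$ on $\mathcal G$, has compact support $\{\nu\le4\}$, and is $1$-Lipschitz by \eqref{eq:lip}. Expectations below are over $g$ and $z$, restricted to this support. The number $\zeta=(\E[\chi^2\xi^2])^{1/2}$ satisfies $\zeta\ge1/\sqrt{32}>1/6$.

\emph{Integration by parts.} Write $\partial_P=\partial/\partial g_P$ and $p=p_{\theta(g)}(z)$. Expand one factor $\xi$ in $\zeta^2$. For each $z$ and $P$, apply Gaussian integration by parts to the compactly supported Lipschitz function $\chi^2\xi p$. This gives
\[
\zeta^2=\E\Bigl[\chi^2\sum_P\pi_Ph_P^2\Bigr]
+\E\Bigl[\chi\xi\sum_P\sqrt{\pi_P}\,h_P\,\bigl(2\partial_P\chi+\chi\,\partial_P\ln p\bigr)\Bigr].
\]
Put $\eta=0.3^{N/2}$ and $F_*=\sup_{\theta\in\mathcal K}\sum_P\pi_P^2F_P(\theta)$. For fixed $g$ we have $\sum_zp\,(\partial_P\ln p)^2=(24\eps)^2\pi_PF_P(\theta(g))$. By Cauchy--Schwarz,
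\[
\zeta^2\le9\eta^2+\zeta\bigl(6\eta+72\eps\sqrt{F_*}\bigr),
\qquad\text{so}\qquad
\zeta\le9\eta+72\eps\sqrt{F_*}.
\]
For large $N$ we have $9\eta\le1/12$, and hence $F_*\ge(864\eps)^{-2}$. Substituting the value of $\pi_P$ gives the lemma.
\end{proof}

\subsection{Fisher information upper bound for any number of copies}

We start with the inequality that controls the background. Its bound does not depend on the dimension of the output.

\begin{lemma}\label{lem:ppt}
Let a set of qubits be divided into pieces of sizes $m_1,\dots,m_r$. Let $\mathcal E$ be a linear map on their operators such that $H\mapsto\mathcal E(H^{\T_S})$ is CP for every union $S$ of pieces, including $S=\emptyset$. Then for $x\ge1$,
\[
\sum_Qx^{|Q|}\Tr[\mathcal E(Q)^2]\le c_{m_1}\cdots c_{m_r}\Tr[\mathcal E(\I)^2].
\]
\end{lemma}

\begin{proof}
Let $f(Q)=\Tr[\mathcal E(Q)^2]\ge0$. On the Pauli observables of a piece of size $m$, let $\delta$ be the indicator of the identity, and let $\lambda=\delta+x^m(1-\delta)$. Then $\lambda(Q)\ge x^{|Q|}$. Define $\lambda^{\pm}=c_m\delta\pm\lambda$, that is,
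\[
\lambda^+=\bigl(2+(2^m-2)x^m\bigr)\delta+x^m,\qquad
\lambda^-=x^m(2^m\delta-1).
\]
The linear map $Q\mapsto\delta(Q)Q$ is $H\mapsto2^{-m}\Tr[H]\I$. So the map $Q\mapsto\lambda^+(Q)Q$ is CP. The map $Q\mapsto\lambda^-(Q)Q$ is $x^m$ times the reduction map.

Write $\lambda_l,\lambda_l^\pm$ for these functions on piece $l$, and $Q_l$ for the restriction of $Q$ to that piece. For $e\in\{+1,-1\}^r$, the map $Q\mapsto\prod_l\lambda_l^{e_l}(Q_l)\,Q$ is a CP map followed by transposition of the pieces with $e_l=-1$. By hypothesis, following it with $\mathcal E$ gives a CP map. So \eqref{eq:choi} yields
\[
\phi(e):=\sum_Qf(Q)\prod_l\lambda_l^{e_l}(Q_l)\ge0.
\]
Averaging over uniform $e$, we obtain
\[
\sum_Qx^{|Q|}f(Q)\le\sum_Qf(Q)\prod_l\lambda_l(Q_l)
=\E[e_1\cdots e_r\,\phi(e)]\le\E\,\phi(e)=c_{m_1}\cdots c_{m_r}f(\I).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
Fix $\theta\in\mathcal K$ and let $\tau=\rho_{2\theta}$.

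\medskip\noindent\textbf{Step 1: probes and background.}
Increasing $\theta_P$ by $h$ gives the state $\frac12\tau+\frac12(\I+2hP)/d$. Let $J$ be a uniformly random subset of $[n]$, whose elements we call \emph{probes}, and put
\[
\omega_J=\bigotimes_{i\in J}\frac{\I}{d}\ \otimes\ \bigotimes_{i\notin J}\tau.
\]
Let $\mathsf M_z$ be the tensor product of the POVM elements on the path to the leaf $z$. Write $P^{(i)}$ for $P$ acting on copy $i$, and define
\[
p_J(z)=\Tr[\mathsf M_z\omega_J],\qquad
\dot p_{J,P}(z)=\sum_{i\in J}\Tr[\mathsf M_zP^{(i)}\omega_J].
\]
Expanding the $n$th tensor power of the mixture gives $p_\theta=\E_Jp_J$ and $\partial p_\theta/\partial\theta_P=2\E_J\dot p_{J,P}$. By Cauchy--Schwarz, $F_P(\theta)\le4\E_J\sum_z\dot p_{J,P}(z)^2/p_J(z)$. Since $\E|J|=n/2$, it suffices to prove, for each $J$, that
\begin{equation}\label{eq:goal}
\sum_z\sum_{P\ne\I}x^{|P|}\frac{\dot p_{J,P}(z)^2}{p_J(z)}\le(2^k+1)\,|J|\,L.
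\end{equation}
Fix $J$ and write $\omega=\omega_J$. Because $\omega$ is a product over copies and $\theta\in\mathcal K$,
\begin{equation}\label{eq:allppt}
\omega^{\T_D}\succ0\qquad\text{for every }D\subseteq[n]\times[N].
\end{equation}

\medskip\noindent\textbf{Step 2: a potential on the tree.}
For a node $u$, let $D_u$ be the set of qubits measured before $u$ is reached. Let $\mathsf M_u$ be the tensor product of the POVM elements observed so far. Define the CP map
\[
\Lambda_u(H)=\Tr_{D_u}[(\mathsf M_u\otimes\I)H].
\]
Put $\Gamma_u=\Lambda_u(\omega)$ and, for $i\in J$, put $\Gamma_u^{i,P}=\Lambda_u(P^{(i)}\omega)$. These are Hermitian operators on the unmeasured qubits. We have $\Gamma_u\succ0$, and $\Tr\Gamma_u$ is the probability of reaching $u$ on input $\omega$. Abbreviate $\|\cdot\|_{\Gamma_u}$ to $\|\cdot\|_u$.

For $P\ne\I$, let $C_u^P$ be the set of probes $i$ for which the support of $P^{(i)}$ is contained in $D_u$. Define
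\[
\Phi_u=\sum_{P\ne\I}x^{|P|}\Bigl\|\sum_{i\in C_u^P}\Gamma_u^{i,P}\Bigr\|_u^2.
\]
The potential is zero at the root. At a leaf, $C_z^P=J$ and the operators are scalars. So $\sum_z\Phi_z$ is the left side of \eqref{eq:goal}.

Let $u$ be an internal node. All its children $v$ have the same set $C_v^P$. Let $S_u^P=C_v^P\setminus C_u^P$ be the set of probes completed at this step. The channel $H\mapsto\bigoplus_v\Tr_{B_u}[(M_v\otimes\I)H]$ sends $\Gamma_u$ to $\bigoplus_v\Gamma_v$ and $\Gamma_u^{i,P}$ to $\bigoplus_v\Gamma_v^{i,P}$. Lemma~\ref{lem:dpi} gives
\[
\sum_v\Phi_v\le\sum_{P\ne\I}x^{|P|}\Bigl\|\sum_{i\in C_u^P\cup S_u^P}\Gamma_u^{i,P}\Bigr\|_u^2.
\]
If $i\in S_u^P$, then some qubit $(i,j)$ with $P_j\ne\I$ is still unmeasured at $u$. On this qubit, $\Gamma_u^{i,P}$ has the traceless tensor factor $P_j$. In contrast, $\Gamma_u$ and every $\Gamma_u^{i',P}$ with $i'\ne i$ have the tensor factor $\I$. Thus $\langle\Gamma_u^{i,P},\Gamma_u^{i',P}\rangle_{\Gamma_u}=0$ for every other probe $i'$, and
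\begin{equation}\label{eq:step}
\sum_v\Phi_v\le\Phi_u+\sum_{i\in J}\ \sum_{P:\,i\in S_u^P}x^{|P|}\|\Gamma_u^{i,P}\|_u^2.
\end{equation}

\medskip\noindent\textbf{Step 3: the contribution of one probe.}
Only probes that meet $B_u$ contribute to \eqref{eq:step}. Fix such a probe $i$. Let its earlier pieces have sizes $m_1,\dots,m_r$, and let its piece in $B_u$ have size $m$. Then $i\in S_u^P$ exactly when $P=QR$, where $Q$ is supported on the earlier pieces and $R\ne\I$ is supported on the current piece. In that case $\Gamma_u^{i,P}=R^{(i)}\Gamma_u^{i,Q}$. The operator $R^{(i)}$ squares to $\I$ and commutes with $\Gamma_u$ and $\Gamma_u^{i,Q}$. Hence $\|\Gamma_u^{i,P}\|_u=\|\Gamma_u^{i,Q}\|_u$.

For operators $H$ on the earlier pieces of copy $i$, define
\[
\mathcal E(H)=\Gamma_u^{-1/4}\,\Lambda_u(H^{(i)}\omega)\,\Gamma_u^{-1/4}.
\]
Then $\Tr[\mathcal E(Q)^2]=\|\Gamma_u^{i,Q}\|_u^2$ and $\Tr[\mathcal E(\I)^2]=\Tr\Gamma_u$.

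We check the hypothesis of Lemma~\ref{lem:ppt}. Let $S$ be a union of earlier pieces, and let $D\subseteq D_u$ be the union of the \emph{whole blocks} containing them. Then $D$ meets copy $i$ exactly in $S$. Transposing both factors on qubits that are traced out leaves a partial trace unchanged, so
\[
\Lambda_u\bigl((H^{\T_S})^{(i)}\omega\bigr)
=\Tr_{D_u}\bigl[(\mathsf M_u^{\T_D}\otimes\I)\,H^{(i)}\omega^{\T_D}\bigr].
\]
Here $\mathsf M_u^{\T_D}\succeq0$, since each tensor factor of $\mathsf M_u$ is either fully transposed or unchanged. The operator $\omega^{\T_D}$ is positive by \eqref{eq:allppt} and has the tensor factor $\I/d$ on copy $i$. So $H\mapsto H^{(i)}\omega^{\T_D}$ tensors $H$ with a fixed positive operator. The right side is therefore CP in $H$, and so is $H\mapsto\mathcal E(H^{\T_S})$.

Lemma~\ref{lem:ppt} now bounds the sum over $Q$. For the sum over $R$, we have $\sum_{R\ne\I}x^{|R|}\le(4^m-1)x^m=(2^m+1)(c_m-1)$. Since $m\le k$,
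\begin{equation}\label{eq:probe}
\sum_{P:\,i\in S_u^P}x^{|P|}\|\Gamma_u^{i,P}\|_u^2\le(2^k+1)\,c_{m_1}\cdots c_{m_r}(c_m-1)\,\Tr\Gamma_u.
\end{equation}

\medskip\noindent\textbf{Step 4: summing along a path.}
Insert \eqref{eq:probe} into \eqref{eq:step} and sum over all internal nodes. The weights $\Tr\Gamma_u$ turn the sum into an expectation over the path taken on input $\omega$. If $m_{i,1},m_{i,2},\dots$ are the successive piece sizes of copy $i$ on that path, then
\[
\sum_z\Phi_z\le(2^k+1)\,\E\sum_{i\in J}\sum_l c_{m_{i,1}}\cdots c_{m_{i,l-1}}(c_{m_{i,l}}-1).
\]
The inner sum telescopes to $\prod_lc_{m_{i,l}}-1\le L$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Combining the two bounds}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:width} and~\ref{thm:pairs}]
Let $N\ge N_1$ and $y\in[1,3]$. Lemma~\ref{lem:need} and Theorem~\ref{thm:fisher}, with $x=y^2$, show that an $\eps$-accurate scheme of width $k$ has
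\[
n=\Omega\!\left(\frac{(1+3y)^{2N}}{2^k\,L\,\eps^2}\right).
\]

For width one, take $y=3$. Each copy has $N$ pieces of capacity $10$, so $L=10^N$. This gives $n=\Omega(10^N/\eps^2)$.

For width $k\ge2$, take $y=1$. Then $c_m=2^m$, so $L=2^N$ however the copies are cut. This gives $n=\Omega(8^N/(2^k\eps^2))$.

For width two with at most $t$ pairs per copy, we have $c_1=1+x$ and $c_2=1+3x^2\ge c_1^2$. So we may take $L=A_{N,t}(y^2)$. Choosing the maximizer $y$ in \eqref{eq:K} gives $n=\Omega(K(N,t)/\eps^2)$.

Finally, for $N<N_1$ all three bounds amount to $n=\Omega(1/\eps^2)$. An $\eps$-accurate scheme distinguishes the commuting states $(\I\pm2\eps Z^{\otimes N})/d$, whose difference has trace norm $4\eps$. This is equivalent to distinguishing coins of bias $\frac12\pm\eps$, which takes $\Omega(1/\eps^2)$ samples.
\end{proof}

\begin{thebibliography}{ADLY25b}
\small
\bibitem[ADLY25a]{ADLYa} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu. Pauli measurements are not optimal for single-copy tomography. arXiv:2502.18170.
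\bibitem[ADLY25b]{ADLYb} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu. Pauli measurements are near-optimal for single-qubit tomography. arXiv:2507.22001.
\bibitem[ADLY26]{ADLYc} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu. Near-optimal mixedness testing with Pauli measurements. arXiv:2608.18839.
\bibitem[BBvH23]{BBvH} A. Bandeira, M. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 2023. arXiv:2108.06312.
\bibitem[CCHL21]{CCHL} S. Chen, J. Cotler, H.-Y. Huang, and J. Li. Exponential separations between learning with and without quantum memory. \emph{FOCS}, 2021.
\bibitem[CDS07]{CDS} G. Chiribella, G. M. D'Ariano, and D. Schlingemann. How continuous quantum measurements in finite dimensions are actually discrete. \emph{Phys. Rev. Lett.}, 2007.
\bibitem[CHL+23]{CHL} S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke. When does adaptivity help for quantum state learning? \emph{FOCS}, 2023.
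\bibitem[CK25]{CK} G. Cho and D. Kim. Sample-optimal single-copy quantum state tomography with shallow-depth measurements. arXiv:2509.12703.
\bibitem[CLL24]{CLL} S. Chen, J. Li, and A. Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. \emph{STOC}, 2024.
\bibitem[GGH+26]{GGH} S. Grewal, M. Gupta, W. He, A. Sen, and M. Singhal. Nearly time-optimal pure state tomography with Pauli measurements. arXiv:2601.04444.
\bibitem[GL95]{GL} R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem[GM00]{GM} R. Gill and S. Massar. State estimation for large ensembles. \emph{Phys. Rev. A}, 2000.
\bibitem[HH99]{HH} M. Horodecki and P. Horodecki. Reduction criterion of separability and limits for a class of distillation protocols. \emph{Phys. Rev. A}, 1999.
\bibitem[HHH98]{HHH} M. Horodecki, P. Horodecki, and R. Horodecki. Mixed-state entanglement and distillation: is there a ``bound'' entanglement in nature? \emph{Phys. Rev. Lett.}, 1998.
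\bibitem[HHJ+17]{HHJ} J. Haah, A. Harrow, Z. Ji, X. Wu, and N. Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem[HKP21]{HKP} H.-Y. Huang, R. Kueng, and J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. \emph{Phys. Rev. Lett.}, 2021.
\bibitem[Ipp24]{Ipp} M. Ippoliti. Classical shadows based on locally-entangled measurements. \emph{Quantum}, 2024.
\bibitem[KLMR26]{KLMR} U. Keskin, J. Luo, M. Majid, and M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.
\bibitem[KRT17]{KRT} R. Kueng, H. Rauhut, and U. Terstiege. Low rank matrix recovery from rank one measurements. \emph{Appl. Comput. Harmon. Anal.}, 2017.
\bibitem[LWZ26]{LWZ} M.-S. Li, Y.-L. Wang, and Z.-J. Zheng. Power and limits of collective local measurements in multicopy state discrimination. arXiv:2609.07233.
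\bibitem[NZ26]{NZ} A. Nayak and X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.
\bibitem[OW16]{OW} R. O'Donnell and J. Wright. Efficient quantum tomography. \emph{STOC}, 2016.
\bibitem[Pet96]{Petz} D. Petz. Monotone metrics on matrix spaces. \emph{Linear Algebra Appl.}, 1996.
\bibitem[PSW26]{PSW} A. Pelecanos, J. Spilecki, and J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. arXiv:2510.07788.
\bibitem[Rai99]{Rains} E. Rains. Quantum shadow enumerators. \emph{IEEE Trans. Inf. Theory}, 1999.
\bibitem[Yu20]{Yu} N. Yu. Sample efficient tomography via Pauli measurements. arXiv:2009.04610.
\end{thebibliography}

\end{document}
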